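# Set Encoding with Bounded Deletions: Mini-Batch Consistency Suffices for Finite-State and Neural Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

A mini-batch consistent (MBC) set encoder reads a set chunk by chunk and keeps only a small state. Removing a chunk afterwards is easy when the state is a sum, but a general merge has no inverse and may already have destroyed the information that is needed. We show that consistency is nevertheless enough for a bounded number of deletions. Suppose an MBC encoder has $m$-dimensional states and its merge is a ReLU network with $L$ hidden layers and $W$ units. Then a single pass that keeps $O(kmL\log(W+m))$ states determines the exact encoding of the set with *any* $k$ chunks removed, whatever the size of the set. We also prove a general reduction for data streams. Every deterministic insertion-only algorithm that computes an order-invariant function of $w$-bit elements with $s$ bits of memory can be made to support $k$ deletions with $O(ksw)$ bits. Here $s$ includes a length counter if the stream length is bounded. An approximation error $\varepsilon$ becomes $(10k+1)\varepsilon$, or $7\varepsilon$ if the algorithm is mergeable. Some functions need $\Omega(ks)$ bits, so the reduction is optimal up to the factor $w$. Our results bound memory, not running time.

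## 1. Introduction

Sets such as the patches of a gigapixel image are often too large to hold in memory. Bruno et al. (2021) therefore asked that a set encoder be *mini-batch consistent*: encoding the chunks of a partition and merging the results must give the encoding of the whole set. Willette et al. (2023) built a broad class of such encoders, called UMBC, and showed how to train them with constant memory. Their gradient estimator separates a few chunks from the state of the rest of the set, and it is derived for states that are sums over chunks.

Sums can be undone. Once a set has been read, the state without a given chunk is one subtraction away. This operation is what we need to evaluate a model with a chunk left out, to retract corrupted data, or to honor a request to forget. The definition of MBC does not appear to provide it. A maximum erases the second largest value, and a general merge can erase information in ways that depend on the input. Storing intermediate states avoids the problem, but then memory grows with the set.

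This raises a basic question about the MBC property. *If a set function can be computed in small memory under insertions, can it also be computed in small memory when a few of the inputs are later withdrawn?* For particular problems the answer is known, through arguments that use the structure of each problem. To our knowledge, no general answer has been given.

We show that the answer is yes for all finite-state MBC encoders and for all MBC encoders whose merge is built from the usual neural operations. The idea is that a deletion does not have to be inverted correctly. We spread the chunks over a few bins. To delete a chunk, we guess *any* state that its bin could have had without it. The guess may be wrong, but we arrange that the other bins erase the difference between any two guesses. A counting argument shows that this can be arranged for all but a few chunks, and those are stored separately.

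Our contributions are as follows.

- We define the *breadth* $\beta$ of an MBC encoder and show that, for finite $\beta\ge1$, a deterministic one-pass summary of $O(k\beta)$ states supports any $k$ deletions exactly (Theorem 3.6). The breadth is at most $s$ for $s$-bit states, is $O(mL\log(W+m))$ for ReLU merges, and is finite for every merge built from arithmetic, comparisons, exponentials and logarithms (Theorem 3.3).
- We give a black-box reduction from insertion-only streams to streams with $k$ deletions. It applies to every deterministic algorithm that computes or approximates an order-invariant function defined on all inputs, and it multiplies the memory by $O(kw)$ (Theorem 3.9).
- We show that a factor of order $k$ is necessary, even with randomization. We also show that the reduction fails for a single deletion if the merge is associative but not commutative (Theorem 3.10).

## 2. Related Work

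**Set Encoding.** DeepSets (Zaheer et al., 2017) and UMBC (Willette et al., 2023) merge by addition, and PointNet (Qi et al., 2017) merges by a maximum. Ong & Veličković (2022) propose learning the merge as a commutative monoid. Mergeable summaries (Agarwal et al., 2013) are the approximate counterpart in data streams. Feldman et al. (2010) showed that deterministic streaming algorithms for symmetric functions can be made mergeable. We use their device of replacing a stream by another one that reaches the same state.

**Deletion and Unlearning.** Gray et al. (1997) observed that the maximum is easy to maintain under insertions and hard under deletions. Under unrestricted insertions and deletions, streaming algorithms essentially reduce to linear sketches (Li et al., 2014). Cao & Yang (2015) unlearn by subtracting from sums. Bourtoule et al. (2021) shard the data and retrain the affected shard, which requires keeping the data.

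The closest general result is due to Ghazi et al. (2023). They support arbitrary deletions for mergeable learners by giving each of the $N$ elements a *ticket* containing $O(\log N)$ states, which must be returned upon deletion. Without tickets, Cherapanamjeri et al. (2025) handle $k$ deletions for realizability testing, with memory that grows as the $k$-th power of the hollow star number. Their bound also covers classes that are not mergeable.

For particular problems, one can peel off $k+1$ disjoint certificates so that one of them survives. Examples are connectivity (Nagamochi & Ibaraki, 1992) and maximal matching, whose complexity with $k$ deletions was determined by Khanna et al. (2025). Peeling needs a small subset that can stand in for the whole input, and even a sum has no such subset. The bounded deletion model of Jayaram & Woodruff (2018) is different from ours, since it limits the loss of norm rather than the number of deletions.

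*Table 1. Ways to delete from an $s$-bit state with $w$-bit elements.*

| Method | Applies to | Deletions | Storage |
|---|---|---|---|
| Subtraction | sums | any number | $O(s)$ |
| Peeling | problems with small certificates | $k$ | $k+1$ certificates |
| Tickets | mergeable learners | any number | $O(s\log N)$ per element |
| **Theorem 3.9** | any deterministic algorithm for an order-invariant function | $k$ | $O(ksw)$ in total |

**Techniques.** Our absorption relation is the preorder behind the starred Green relations of semigroup theory (Fountain, 1982). Breadth extends the notion of the same name for semilattices, where its connection with dimension is classical (Lawson, 1970). We also use the sampling argument of Gärtner & Welzl (2001), the potential of Erdős & Selfridge (1973), and layerwise region counting as in Bartlett et al. (2019).

## 3. Method

We first identify the quantity that controls deletion and then build the summaries. Proofs are in Appendix A.

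### 3.1. Preliminaries

Inputs are finite multisets. We write $A+B$ for the union with multiplicities, and $A-D$ for the removal of a sub-multiset $D\le A$. Logarithms are in base 2, and $k\ge1$ is the number of deletions allowed.

**Definition 3.1 (Mini-Batch Consistency).** An encoder $E$ is MBC if there is a binary operation $\oplus$ on its values such that $E(A+B)=E(A)\oplus E(B)$ for all $A,B$.

The set $M$ of values of $E$, which we call *states*, is then a commutative monoid with identity $E(\emptyset)$. We write $ab$ for $a\oplus b$. A model is $E$ followed by an arbitrary decoder. For UMBC, the state consists of the unnormalized attention outputs together with their normalizers.

A set arrives as chunks $S_1,\dots,S_n$ of arbitrary sizes. We call the states $E(S_t)$ *items*. A deletion request is a sub-multiset $D$ of at most $k$ items, obtained by encoding the withdrawn chunks. It carries no positions or tickets. The task is to return the product of the remaining items.

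**Definition 3.2 (Absorption and Breadth).** A state $b$ *absorbs* a state $z$ if, for all $u,v\in M$,
$$uz=vz\quad\Longrightarrow\quad ub=vb .$$
A finite family of states is *independent* if no member is absorbed by the product of the others. The *breadth* $\beta$ is the supremum of the sizes of independent families.

In words, $b$ absorbs $z$ if merging with $b$ erases every distinction that merging with $z$ erases. Sum pooling erases nothing and has breadth $0$. Max pooling in $m$ coordinates has breadth at most $m$.

**Theorem 3.3.** *The breadth of an MBC encoder satisfies the following bounds.*

1. *If $|M|\le2^s$, then $\beta\le s$.*
2. *If $M\subseteq\mathbb R^m$ and $\oplus$ agrees on $M\times M$ with a ReLU network that has $L\ge1$ hidden layers and $W$ hidden units in total, then $\beta=O(mL\log(W+m))$.*
3. *If $M\subseteq\mathbb R^m$ and $\oplus$ agrees on $M\times M$ with a map given by a fixed finite number of arithmetic operations, comparisons, exponentials and logarithms, then $\beta<\infty$.*
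4. *Suppose $M$ is a submonoid of a commutative monoid $\bar M\subseteq\mathbb R^m$ with a continuous operation, and each $z\in M$ is joined to the identity by a path of divisors of $z$ in $\bar M$. Then $\beta\le m$.*

Part 3 covers sigmoids, softmax and layer normalization. Part 4 covers encoders that extend continuously and consistently to weighted sets, where the path scales the weights from 0 to 1. In parts 2 and 3 the feature extractor is unrestricted, and the merge needs to be associative and commutative only on states that actually occur.

### 3.2. Exact Deletion without Inverses

A *binned summary* distributes the items among $r$ bins and declares each item either *merged* or *held*. For bin $i$ it stores the product $a_i$ of the merged items and the list $G_i$ of held items. The *total* of the bin is $b_i=a_i\prod G_i$. Everything stored is the state of one part of a partition of the input, so no information is packed into the digits of a real number.

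Consider deleting a merged item $z$ from bin 1. Any $u$ with $uz=a_1$ is a possible value of $a_1$ without $z$. If the product $c$ of the other bins absorbs $z$, then all such $u$ give the same $uc$. The next definition allows for $k$ deletions from unknown bins.

**Definition 3.4 (Redundancy).** A binned summary is *$k$-redundant* if, for every set $K$ of at most $2k$ bins, $\prod_{i\notin K}b_i$ absorbs the product of any $k$ or fewer merged items.

Given a request $D$, the decoder first removes as many of its items as possible from the held lists. Let $G'$ be the held items that remain and $D'$ the rest of the request. The decoder finds a set $J$ of at most $|D'|$ bins and a state $u\in M$ with
$$u\prod D'=\prod_{i\in J}a_i,\qquad\text{and returns}\qquad u\cdot\prod_{i\notin J}a_i\cdot\prod G'. \tag{1}$$

**Lemma 3.5.** *For a $k$-redundant summary and any deletion request, the equation in (1) has a solution $(J,u)$. Every solution returns the product of the remaining items.*

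It remains to maintain redundancy while holding few items. The difficulty is that a merged item cannot be inspected again, and the items that absorbed it may be merged later. Our first construction holds at most one item per bin, so the items that absorb it stay in separate bins forever.

**Theorem 3.6.** *Let an MBC encoder have breadth at most $\beta$, where $\beta\ge1$ is an integer. There is a deterministic one-pass algorithm that maintains a $k$-redundant summary of fewer than $96k\beta$ states. Summaries of two inputs can be combined into such a summary of their union. In particular, the exact state after any $k$ deletions is determined by $O(k\beta)$ states, for any number of chunks.*

With random labels, $O(k)$ bins suffice and the summary is itself MBC.

**Theorem 3.7.** *Let an MBC encoder have finite breadth $\beta$. Send each item to one of $4k$ bins independently and uniformly. Hold an item exactly when fewer than $3k$ of the totals absorb it. This summary is always $k$-redundant, and it is an MBC encoder of the items with their bin labels. For each fixed input, the expected number of held items is at most $16k\beta$.*

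In both theorems, decoding is correct for all requests at once. A request may therefore be chosen after seeing the summary.

### 3.3. Deterministic Streaming Algorithms

Rounding errors make a floating-point encoder only approximately consistent, and many streaming algorithms have states that depend on the input order. We now drop the requirement that the states form a monoid.

**Definition 3.8.** Let $\Sigma$ be an alphabet of at most $2^w$ symbols, with $w\ge1$, and let $N\in\mathbb N\cup\{\infty\}$. Let $f$ map all finite multisets over $\Sigma$ of size at most $N$ to a metric space. An *$s$-bit algorithm*, with $s\ge1$, consists of a set $Q$ of at most $2^s$ states, an initial state, a transition map and an output map. If $N$ is finite, we require the state to record the number of elements read, which costs at most $\lceil\log(N+1)\rceil$ bits.

The algorithm is *$\varepsilon$-accurate* if its output on every stream of length at most $N$ is within $\varepsilon$ of the value of $f$. It is *mergeable* if this remains true when the input is split into streams that are read separately, and their final states are combined by a fixed binary operation.

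Memory means the bits carried from one arrival to the next, as in the usual model for streaming lower bounds.

**Theorem 3.9.** *Suppose $f$ has an $\varepsilon$-accurate $s$-bit algorithm. Then there is a deterministic one-pass algorithm that stores $8k$ states and fewer than $12ks$ elements, hence $O(ksw)$ bits, with the following guarantee. After reading $X$ with $|X|\le N$, and given any $D\le X$ with $|D|\le k$, it returns a value within $(10k+1)\varepsilon$ of $f(X-D)$. If the original algorithm is mergeable, the error is at most $7\varepsilon$.*

Taking $\varepsilon=0$ gives exact deletion for every $s$-bit MBC encoder. Deletions may also be interleaved with insertions, since they can be stored in a list of $O(kw)$ bits.

### 3.4. Lower Bounds

**Theorem 3.10.**

1. *Let $k,m\ge1$ and $V\ge\max(k+1,8)$ be integers. There is a max pooling encoder with $m$ coordinates, an alphabet of $m(k+1)V$ symbols and $s\le3m\log V$ bits for which every summary supporting $k$ deletions needs at least $(k+1)m\log V/3\ge(k+1)s/9$ bits. This holds even for randomized summaries that answer each request correctly with probability $2/3$.*
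2. *There is a function of binary sequences, computed by an associative merge on nine states, for which every deterministic summary supporting up to one deletion needs $n$ bits on sequences of length $3n$. This holds even if the request gives the position of the deleted element.*

Part 1 is a standard augmented indexing argument. It shows that Theorem 3.9 is optimal up to a factor $O(w)$. In its construction, all $(k+1)m$ input elements can be recovered from any error-free summary, so retaining order $k\beta$ elements is in general unavoidable. Part 2 shows that the results depend on permutation invariance and not only on the ability to merge.

## 4. Applications

This paper is theoretical, and we give consequences of the theorems in place of experiments.

### 4.1. Leave-Out States of Set Encoders

The estimator of Willette et al. (2023) uses the state of a set with some chunks removed. For any MBC encoder of finite breadth, Theorem 3.6 provides this state even when the chunks are chosen after the pass. With $k=1$, one summary gives the prediction with any single chunk left out.

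As an example, consider pooling under a budget. A state is a nonnegative nondecreasing table $(a_0,\dots,a_{m-1})$ of the best total score within each budget, and
$$(a\oplus b)_j=\max_{0\le i\le j}(a_i+b_{j-i}).$$
This merge is neither cancellative nor idempotent. It is a ReLU network with $O(\log m)$ layers and $O(m^2)$ units for $m\ge2$. Hence $O(km\log^2m)$ tables suffice to remove any $k$ chunks.

### 4.2. Unlearning without Tickets

Ghazi et al. (2023) call a concept class *$C$-bit mergeable* if it has a permutation-invariant $C$-bit encoding of datasets with two properties. The encoding of a realizable dataset decodes to a consistent hypothesis. The encodings of two datasets can be merged whenever their union is realizable.

**Corollary 4.1.** *Let a class over a finite example space $\mathcal Z$ be $C$-bit mergeable. On realizable datasets, it has an exact learning–unlearning scheme for at most $k$ deletions that uses $O(kC\log|\mathcal Z|)$ bits of central memory and no tickets.*

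### 4.3. Data Streams

Suppose the alphabet size and stream length are polynomial in $n$. If an order-invariant function has deterministic $\varepsilon$-accurate insertion-only algorithms with $s(\varepsilon)\ge\log n$ bits, then $k$ deletions can be handled at accuracy $\varepsilon$ with
$$O\big(k\cdot s(\varepsilon/(11k))\cdot\log n\big)$$
bits. For an exact algorithm with $s\ge\log n$ bits, the bound is $O(ks\log n)$.

Theorem 3.9 also applies, with $\varepsilon=0$, to each seed of a randomized sketch whose output is order-invariant once the seed is fixed. The answer is then exactly the one that the same seed would give on the remaining data.

## 5. Limitations and Future Work

We do not give fast algorithms. The summaries of Section 3.2 need absorption tests and a solution of (1). The algorithm of Theorem 3.9 searches the state space and may take exponential time, although it preserves polynomial working space (Remark A.3). The budget $k$ must be fixed in advance. The outputs equal those of recomputation in the exact case, but the summary may still contain information about deleted items.

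The reduction does not cover promise problems, general search problems such as maximal matching, or randomized algorithms whose output depends on the order for a fixed seed. We do not know whether it extends to these. We also leave open whether the factor $w$ in the memory is needed, and whether the factor $k$ in the error is needed for algorithms that are not mergeable.

## 6. Conclusion

Mini-batch consistency is a requirement on how data is added. We have shown that, for finite-state encoders and for neural merges, it also allows a bounded amount of data to be removed exactly, with memory linear in the number of deletions and independent of the set size. The same principle gives a reduction for deterministic streaming algorithms that compute order-invariant functions, and this reduction is optimal up to the length of one element.

## A. Proofs

### A.1. Two Facts about Absorption

**Lemma A.1.** *Every state absorbs itself. If $b$ absorbs $z$, then so does $bc$ for every $c\in M$. If $b$ absorbs $z$ and $b'$ absorbs $z'$, then $bb'$ absorbs $zz'$.*

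*Proof.* The first two claims are immediate. For the third, suppose $uzz'=vzz'$. Since $b$ absorbs $z$, we get $uz'b=vz'b$. Since $b'$ absorbs $z'$, we get $ubb'=vbb'$. ∎

**Lemma A.2 (Sampling).** *Let the breadth be at most $\beta$, and let $z_1,\dots,z_n$ be states. Put each index in $B$ independently with probability $p\in(0,1)$. The expected number of indices $i$ such that $\prod_{j\in B}z_j$ does not absorb $z_i$ is at most $\beta(1-p)/p$.*

*Proof.* Let $\pi_i$ be the probability that $\prod_{j\in B\setminus\{i\}}z_j$ does not absorb $z_i$. This event is independent of whether $i\in B$. Call $i$ *essential* if the event holds and $i\in B$.

The essential states form an independent family. Indeed, if one of them were absorbed by the product of the other essential states, it would be absorbed by the product of the rest of $B$, by Lemma A.1. Hence $p\sum_i\pi_i\le\beta$. Every state with index in $B$ is absorbed by the product over $B$, so the expectation in the statement equals $(1-p)\sum_i\pi_i$. ∎

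### A.2. Proof of Theorem 3.3

Let $z_1,\dots,z_n$ be independent, and put $y_A=\prod_{i\in A}z_i$ for $A\subseteq[n]$. For each $i$, choose $u_i,v_i\in M$ with $u_iz_i=v_iz_i$ and $u_iy_{[n]\setminus\{i\}}\ne v_iy_{[n]\setminus\{i\}}$. Then
$$u_iy_A=v_iy_A\quad\Longleftrightarrow\quad i\in A. \tag{2}$$
If $i\in A$, multiply the equality $u_iz_i=v_iz_i$ by the other factors of $y_A$. If $i\notin A$ and equality held in (2), multiplying by the remaining $z_j$ with $j\ne i$ would contradict the choice of $u_i,v_i$.

*Part 1.* By (2), the $2^n$ states $y_A$ are distinct.

*Part 2.* Let $F$ be the network. We use the standard bound that $H$ affine functions on $\mathbb R^m$ take at most $\sum_{j\le m}2^j\binom Hj\le(2H+1)^m$ sign vectors in $\{-,0,+\}^H$.

View the $2n$ evaluations $F(u_i,y)$ and $F(v_i,y)$ as functions of $y\in\mathbb R^m$. Once the signs of all preactivations in earlier layers are fixed, the at most $2nW$ preactivations of the next layer are affine in $y$. Once all hidden signs are fixed, the $nm$ coordinates of the differences $F(u_i,y)-F(v_i,y)$ are affine in $y$. By (2), these differences take at least $2^n$ sign vectors. Applying the bound $L+1$ times with $H=n(2W+m)$ gives
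$$2^n\le(cn)^{a},\qquad a=m(L+1),\quad c=5(W+m).$$
Since $\log x\le x$, we have $n\le a\log(cn)\le a\log(2ac)+n/2$. Thus $n\le2a\log(2ac)$, which is $O(mL\log(W+m))$ because $L\le W$.

*Part 3.* The map $F$ is definable in the real exponential field, which is o-minimal (Wilkie, 1996). Every definable family of sets in an o-minimal structure has finite VC dimension (Laskowski, 1992). Apply this to the sets $\{(u,v):F(u,y)=F(v,y)\}$ indexed by $y\in\mathbb R^m$. By (2), this family shatters the $n$ pairs $(u_i,v_i)$, so $n$ is bounded in terms of $F$.

*Part 4.* By Lemma A.1, subfamilies of independent families are independent, so it suffices to rule out $n=m+1$. Let $\gamma_i$ be the given path, with $\gamma_i(0)$ the identity and $\gamma_i(1)=z_i$. Define the continuous map $\Gamma(t)=\prod_i\gamma_i(t_i)$ from $[0,1]^{m+1}$ to $\mathbb R^m$.

The Borsuk–Ulam theorem gives a boundary point $t$ of the cube with $\Gamma(t)=\Gamma(\mathbf1-t)$. After exchanging the two points if necessary, $t_i=1$ for some $i$. Then $z_i$ divides $\Gamma(t)=\Gamma(\mathbf1-t)$, which divides $\prod_{j\ne i}z_j$ in $\bar M$. Any multiple of $z_i$ in $\bar M$ that lies in $M$ absorbs $z_i$. This contradicts independence. ∎

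### A.3. Proof of Lemma 3.5

The request is a sub-multiset of the items, so $D'$ is a sub-multiset of the merged items. Choose an occurrence for each member of $D'$. Let $J^*$ be the set of bins containing these occurrences, and let $u^*$ be the product of the other merged items in those bins. Then $(J^*,u^*)$ solves (1) and returns the correct state.

Let $(J,u)$ be any solution. Let $K$ consist of $J$, $J^*$ and the bins from which held items were removed. Then $|K|\le2|D'|+|D-D'|\le2k$. Put
$$v=u\prod_{i\in K\setminus J}a_i,\qquad v^*=u^*\prod_{i\in K\setminus J^*}a_i,\qquad c=\prod_{i\notin K}b_i .$$
Both $v\prod D'$ and $v^*\prod D'$ equal $\prod_{i\in K}a_i$. By redundancy, $c$ absorbs $\prod D'$, so $vc=v^*c$. The two solutions return $vce$ and $v^*ce$, where $e$ is the product of the remaining held items in the bins of $K$. They therefore return the same state. ∎

### A.4. Proof of Theorem 3.6

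Set $g=8k$, $h=4g\beta$ and $r=2h$. Select each of the $r$ bins independently with probability $1/g$. Call a state $z$ *protected* if the product of the selected totals absorbs $z$ with probability at least $3/4$. By Lemma A.1, a protected state remains protected when totals are multiplied by further states or the bins are permuted.

We maintain two invariants.

- Each bin holds at most one item, and fewer than $h$ items are held.
- Every merged item is protected.

The summary then has fewer than $r+h=96k\beta$ states.

*Updates.* A new item is held in a bin that currently holds none. To combine two summaries, permute the bins of one so that no bin holds an item in both, which is possible because $r=2h$. Then multiply the states $a_i$ bin by bin and keep all held items.

After either operation, repeat the following step while at least $h$ items are held. By Lemma A.2 with $p=1/g$, the product of a random sample of the held items fails to absorb at most $\beta(g-1)<h/4$ of them in expectation. So some held item $z$ is absorbed with probability at least $3/4$. Choose the first such item, a choice that depends only on the held items. The held items lie in distinct bins, and each divides the total of its bin, so $z$ is protected. Merge $z$ into its own bin. This changes no total, so all earlier protections persist.

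*Redundancy.* Fix a set $K$ of at most $2k$ bins and merged items $z_1,\dots,z_\ell$ with $\ell\le k$. Color the bins independently and uniformly with $g$ colors. Say that a color absorbs $z$ if the product of the totals of that color does. Let $T_j$ be the number of colors that absorb $z_j$. Protection gives $\mathbb ET_j\ge3g/4=6k$.

Fix two distinct colors, and order all the colors so that the first is largest and the second is smallest. By Lemma A.1, absorption of $z_j$ by the first color is an increasing event of the independent bin colors, and absorption by the second is a decreasing event. Harris's inequality (Harris, 1960) states that an increasing and a decreasing event of independent variables are nonpositively correlated. Hence $\operatorname{Var}T_j\le g/4=2k$, and Chebyshev's inequality gives
$$\Pr(T_j\le4k)\le\frac{2k}{(2k)^2}=\frac1{2k}.$$

By a union bound, some coloring has $T_j>4k$ for every $j$. At most $2k$ colors occur on $K$. We can therefore choose distinct colors for $z_1,\dots,z_\ell$, none occurring on $K$, such that each absorbs its item. By Lemma A.1, $\prod_{i\notin K}b_i$ absorbs $z_1\cdots z_\ell$. The summary is $k$-redundant, and Lemma 3.5 gives exact deletion. ∎

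### A.5. Proof of Theorem 3.7

Each merged item is absorbed by at least $3k$ totals, and at least $k$ of these lie outside any given set of $2k$ bins. For any $k$ or fewer merged items, we can thus choose distinct absorbing bins outside that set. Lemma A.1 gives redundancy.

The summary is by definition a function of the multiset of labelled items. To combine two summaries, multiply the states $a_i$ bin by bin and pool the held items. Then merge each held item that is now absorbed by at least $3k$ totals. Totals only gain factors, so an item merged in either part is also merged in the summary of the union. The result is exactly that summary, which proves the MBC property.

Each bin is a sample with $p=1/(4k)$. By Lemma A.2, the expected number of pairs of an item and a bin whose total does not absorb it is at most $4k(4k-1)\beta$. Every held item occurs in at least $k+1$ such pairs. The expected number of held items is therefore at most $16k\beta$. ∎

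### A.6. Proof of Theorem 3.9

All streams below have length at most $N$. For $q\in Q$, let $\operatorname{Cov}(q)$ be the set of symbols that occur in some stream leading from the initial state to $q$. We say that $q$ *covers* these symbols. Let $\operatorname{Reach}(q)$ be the set of states reachable from $q$, including $q$. A symbol is covered immediately after it is read. A symbol covered by $q$ is covered by every state in $\operatorname{Reach}(q)$.

**The summary.** Use $r=4k$ bins. Bin $i$ stores three things:

- the state $b_i$ after reading all elements assigned to it, in order of arrival;
- a list $G_i$ of held elements;
- the state $a_i$ after reading its other elements, in the order in which they were merged.

A new element is assigned to a bin by the rule below. It updates $b_i$ and joins $G_i$. Then every held element covered by at least $3k$ of the states $b_1,\dots,b_r$ is removed from its list and fed to the state $a_i$ of its own bin. Thus every merged element is covered by at least $3k$ of the $b_j$ at all later times.

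**The assignment rule.** Let $\nu(q)$ be the number of held elements, counted with multiplicity, that $q$ does not cover. With $\lambda=r/(r-1)$, define
$$\Phi=\sum_{j=1}^r\ \sum_{q\in\operatorname{Reach}(b_j)}\lambda^{\nu(q)} .$$
This is a function of the summary, and initially $\Phi\le r2^s$. Assign each new element $x$ to the first bin that minimizes $\Phi$ immediately after the insertion.

To see that $\Phi$ does not increase, consider a uniformly random bin $i$ instead. The sets $\operatorname{Reach}(b_j)$ can only shrink, so no new terms appear. Consider an existing term $(j,q)$.

- If $q$ covers $x$, the term does not increase.
- If $q$ does not cover $x$, the term is multiplied by $\lambda$ when $i\ne j$. It disappears when $i=j$, because every state reachable from the new $b_j$ covers $x$. Its expectation is unchanged, since $\lambda(1-1/r)=1$.

So the best bin does not increase $\Phi$. Merging held elements does not increase it either.

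**Memory.** Since $b_j\in\operatorname{Reach}(b_j)$, we always have $\sum_j\lambda^{\nu(b_j)}\le r2^s$. The inequality of arithmetic and geometric means, together with $\ln\lambda\ge1/r$, gives
$$\sum_{j=1}^r\nu(b_j)\le r^2s\ln2 .$$
After an update, each held element is counted at least $k+1$ times on the left. So at most $16k^2s\ln2/(k+1)<12ks$ elements are held. The $8k$ states, the held elements and the separators between lists occupy $O(ksw)$ bits.

**Decoding.** Given $D$, choose any stream that produces the stored summary and whose multiset $X'$ contains $D$. The true stream is one such choice. Return the output of the original algorithm on an ordering of $X'-D$. This is within $\varepsilon$ of $f(X'-D)$, so it remains to compare $f(X-D)$ with $f(X'-D)$.

We use the following replacement principle. Suppose streams with multisets $A$ and $A'$ reach the same state. Then $f(A+Z)$ and $f(A'+Z)$ are within $2\varepsilon$ whenever $|A+Z|\le N$. Indeed, continuing both streams with $Z$ gives the same output. When $N$ is finite, the length counter ensures $|A|=|A'|$, so both inputs are admissible.

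Let $F_i$ and $F_i'$ be the merged elements of bin $i$ in the two runs. Put $B_i=F_i+G_i$ and $B_i'=F_i'+G_i$. In suitable orders, $F_i$ and $F_i'$ both reach $a_i$, and $B_i$ and $B_i'$ both reach $b_i$.

Write $D=D_G+D_F$, where $D_G$ is the largest sub-multiset of $D$ contained in $\sum_iG_i$. Then $D_F\le\sum_iF_i$ and $D_F\le\sum_iF_i'$. Hence there is a set $K$ of at most $|D_G|+2|D_F|\le2k$ bins with
$$D_G\le\sum_{i\in K}G_i,\qquad D_F\le\sum_{i\in K}F_i,\qquad D_F\le\sum_{i\in K}F_i' .$$

Each element of $D_F$ is covered by at least $3k$ of the $b_j$. We can therefore choose distinct bins outside $K$, one for each occurrence in $D_F$, that cover the corresponding elements. Call this set of bins $I$, so that $|I|\le k$. For $j\in I$, let $C_j$ be the multiset of a stream that reaches $b_j$ and contains the element assigned to $j$. Then $D_F\le\sum_{j\in I}C_j$. Consider the four multisets
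$$
\begin{aligned}
Y_0&=\sum_{j\in I}B_j+\Big(\sum_{i\notin I}B_i-D\Big)=X-D,\\
Y_1&=\sum_{j\in I}C_j+\Big(\sum_{i\notin I}B_i-D\Big)
=\Big(\sum_{j\in I}C_j-D_F\Big)+\sum_{i\notin I}F_i+\Big(\sum_{i\notin I}G_i-D_G\Big),\\
Y_2&=\sum_{j\in I}C_j+\Big(\sum_{i\notin I}B'_i-D\Big)
=\Big(\sum_{j\in I}C_j-D_F\Big)+\sum_{i\notin I}F'_i+\Big(\sum_{i\notin I}G_i-D_G\Big),\\
Y_3&=\sum_{j\in I}B'_j+\Big(\sum_{i\notin I}B'_i-D\Big)=X'-D .
\end{aligned}
$$
Every expression in parentheses is a multiset, because $I\cap K=\emptyset$. We pass between these multisets in three stages.

1. From $Y_0$ to $Y_1$, replace $B_j$ by $C_j$ for each $j\in I$.
2. From $Y_1$ to $Y_2$, use their second forms and replace $F_i$ by $F_i'$ for each $i\notin I$.
3. From $Y_2$ to $Y_3$, replace $C_j$ by $B_j'$ for each $j\in I$.

There are $r+|I|\le5k$ replacements, and each changes $f$ by at most $2\varepsilon$. The total error is at most $(10k+1)\varepsilon$.

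If the algorithm is mergeable, all replacements in a stage can be made at once. Read each replaced multiset as a separate stream, and read the common remainder as one more stream. The lists of final states agree before and after the stage, so the merged outputs agree. Each stage then costs $2\varepsilon$, and the total error is at most $7\varepsilon$. ∎

**Remark A.3.** Suppose the original transition and output maps use working space polynomial in $s+w$. Then the new ones can be evaluated in space polynomial in $k+s+w$. The sets $\operatorname{Cov}$ and $\operatorname{Reach}$ are reachability problems, to which Savitch's theorem applies, and $\Phi$ is a rational number with polynomially many bits. Decoding is also a reachability problem. Its vertices consist of a summary, a state of the original algorithm, and the part of $D$ not yet skipped. An edge inserts a symbol into the summary and either feeds it to the original algorithm or skips it as a member of $D$.

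### A.7. Proof of Theorem 3.10

*Part 1.* The elements are pairs $(i,v)$ with $i\in[m]$ and $v\in[(k+1)V]$. The encoder returns the largest value in each coordinate $i$, or $0$ if there is none. It uses $s=m\lceil\log((k+1)V+1)\rceil\le3m\log V$ bits.

Choose $y_{ij}\in[V]$ independently and uniformly for $i\in[m]$ and $0\le j\le k$. Insert the elements $(i,jV+y_{ij})$. Deleting the at most $k$ elements of coordinate $i$ with second index larger than $j$ reveals $y_{ij}$.

Order the variables by $i$ and then by decreasing $j$. The request that reveals $y_{ij}$ is determined by the preceding variables. By Fano's inequality, the conditional entropy of $y_{ij}$ given the summary, the random seed and the preceding variables is at most $1+\frac13\log V$. By the chain rule, the summary has at least
$$(k+1)m\Big(\tfrac23\log V-1\Big)\ge\tfrac13(k+1)m\log V$$
bits, where we used $V\ge8$. If the summary never errs, making the requests in this order recovers every input element.

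*Part 2.* Let $f(x_1,\dots,x_T)=\sum_{t<T}x_tx_{t+1}\bmod2$. The first bit, the last bit and the value of $f$ form a state that merges associatively under concatenation. Together with the empty sequence, this gives nine states.

Concatenate the blocks $(0,1,y_j)$ for $j=1,\dots,n$, with $y_j\in\{0,1\}$. Deleting the middle element of block $j$ changes $f$ by $y_j$. The summary therefore determines all $n$ bits $y_j$. ∎

### A.8. Proof of Corollary 4.1

The learner stores the $C$-bit encoding of its dataset $X$, which determines a hypothesis $\eta$ consistent with $X$. Let $\Sigma_\eta\subseteq\mathcal Z$ be the set of examples consistent with $\eta$. Every multiset over $\Sigma_\eta$ is realizable, so the given encoding is MBC on this alphabet.

Apply Theorem 3.9 over $\Sigma_\eta$ with $\varepsilon=0$, $N=\infty$, and $f$ equal to the decoded hypothesis. The learner also stores the resulting summary of $X$, which has $O(kC\log|\mathcal Z|)$ bits. On a request $D$, it recovers $\eta$, and hence $\Sigma_\eta$, and returns $f(X-D)$. This is the hypothesis that learning from scratch on $X-D$ would return. ∎
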